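\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\biboptions{round,semicolon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\M}{\mathcal M}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\begin{frontmatter}
\title{Sharp Rates and Exact Tolerance Conditions for the Inexact Proximal Gradient Method in Composite Multiobjective Optimization}
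\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The subproblems of multiobjective proximal gradient methods are usually solved only up to tolerances $\eta_k$. For a stopping criterion with absolute and relative terms, Fan, Tang and Yang proved an $\mathcal O(1/k)$ rate when $\sum_k k\eta_k<\infty$. We determine the worst-case order of convergence of their method for every nonincreasing summable tolerance sequence. It is $\min_{j<k}\{1/(k-j)+\sqrt{\eta_j}\}$, and the lower bound holds with two objectives in two variables. In particular, the $\mathcal O(1/k)$ rate holds on all problems if and only if $\eta_k=\mathcal O(k^{-2})$, and then the merit function is even $o(1/k)$. For $\eta_k=(k+1)^{-q}$ with $1<q<2$, the known exponent $q-1$ improves to the optimal exponent $q/2$. We also give a necessary and sufficient condition on the tolerances for convergence of the whole sequence of iterates. It is strictly weaker than weighted summability, but it fails when $\eta_k$ is of order $k^{-2}$.
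\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper is concerned with convex multiobjective problems of the form
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x)=f(x)+g(x)+h(x)\one,\tag{MOP}
\end{equation}
with $f,g:\R^n\to\R^m$ and $\one=(1,\ldots,1)$. The components $f_i$ are convex with $L$-Lipschitz gradients, where $L>0$. The components $g_i$ are convex and Lipschitz continuous. The shared term $h$ is a proper closed convex function, so $\dom F=\dom h$.

Descent methods, which go back to \citet{FS}, treat such problems without fixing a scalarization in advance. At a point $x\in\dom F$, the proximal gradient method of \citet{TFY19} solves
\begin{equation}\label{P}
\min_{u\in\R^n}\ \max_{1\le i\le m}\psi_i(u)+\frac1{2\beta}\norm{u-x}^2,\tag{P}
\end{equation}
where $\psi_i(u)=\inner{\nabla f_i(x)}{u-x}+g_i(u)-g_i(x)+h(u)-h(x)$. With exact solutions of \eqref{P}, the rate is $\mathcal O(1/k)$ \citep{TFY23}, and the iterates of a line search version converge \citep{BMPS}. Since \eqref{P} rarely has a closed-form solution, one needs to know how much accuracy these properties require.

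Relative errors were studied for projected gradient methods by \citet{FD}. The closest work to ours is \citet{FTY}, who allow a relative error together with a nonincreasing summable absolute tolerance $\eta_k$. Assuming a bounded initial level set, they prove that accumulation points are weakly Pareto optimal and that
\begin{equation}\label{eq:old}
\min_{i}\bigl(F_i(x^k)-F_i(z)\bigr)\le\mathcal O\Bigl(\frac1k+\frac1k\sum_{l<k}(l+1)\eta_l\Bigr)
\end{equation}
for every $z$ with $F(z)\le\lim_kF(x^k)$. This gives $\mathcal O(1/k)$ under \emph{weighted summability}, $\sum_k(k+1)\eta_k<\infty$. Their analysis does not decide what the rate is for other summable tolerances, nor whether the iterates converge.

For one objective, rates under absolute errors appear in \citet{SLB} and \citet{YT}. \citet[Theorem~1]{DN} showed that tolerances $c/k^2$ preserve the $\mathcal O(1/k)$ rate of a scalar method with a monotonicity safeguard. For several objectives, \citet[Theorem~5.8]{Nguyen} obtained the bound $\mathcal O(k^{-2}(1+\sum_{l<k}l^2\eta_l))$ for an accelerated method over probability measures. Like \eqref{eq:old}, it has order $k^{1-q}$ when $\eta_k=(k+1)^{-q}$ and $1<q<2$. All these results give sufficient conditions.

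We keep the algorithm and the assumptions of \citet{FTY}, and obtain conditions that are both necessary and sufficient. Put
\begin{equation}\label{eq:rho}
\rho_k:=\min_{0\le j<k}\Bigl\{\frac1{k-j}+\sqrt{\eta_j}\Bigr\},\qquad k\ge1.
\end{equation}
We make three contributions.

(1) We replace the right side of \eqref{eq:old} by $o(\rho_k)$, which is a strict improvement for every tolerance sequence. We also bound the merit function, that is, the supremum of the left side over all $z$, by an explicit multiple of $\rho_k$ (Theorem~\ref{thm:rate}). If $\eta_k=\mathcal O(k^{-2})$, the merit function is $o(1/k)$ (Theorem~\ref{thm:little}).

(2) We prove that $\rho_k$ is the exact order, already for $m=n=2$ (Theorem~\ref{thm:exact}). Hence $\eta_k=\mathcal O(k^{-2})$ is necessary and sufficient for the $\mathcal O(1/k)$ rate. The term $\sqrt{\eta_j}$ comes from errors in the weights of the objectives, and the scalar method behaves differently (Remark~\ref{rem:scalar}).

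(3) We characterize the tolerances for which the iterates converge on every problem (Theorems~\ref{thm:conv} and~\ref{thm:div}). The condition is a form of weighted summability restricted to certain finite index sets.

\begin{table}[htbp]
\centering\small
\caption{Guarantees for $\eta_k=c(k+1)^{-q}$. The experiments of \citet{FTY} use $q=2$.}\label{tab}
\begin{tabular}{@{}lcccc@{}}
\toprule
&Bound \eqref{eq:old}&New bound, same $z$&Merit function&Iterates\\
\midrule
$1<q<2$&$\mathcal O(k^{1-q})$&$o(k^{-q/2})$&$\mathcal O(k^{-q/2})$&may diverge\\
$q=2$&$\mathcal O(\log k/k)$&$o(1/k)$&$o(1/k)$&may diverge\\
$q>2$&$\mathcal O(1/k)$&$o(1/k)$&$o(1/k)$&converge\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the consequences for polynomial tolerances. Sect.~\ref{sec:pre} fixes notation and proves two lemmas on sequences. Sects.~\ref{sec:inexact} and~\ref{sec:pg} recall the stopping criterion and the method and derive the one-step estimates. The positive results are in Sect.~\ref{sec:conv}, the matching examples are in Sect.~\ref{sec:examples}, and Sect.~\ref{sec:end} concludes.

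\section{Preliminaries}\label{sec:pre}
We write $\N=\{0,1,\ldots\}$, $[m]=\{1,\ldots,m\}$ and $a_+=\max\{a,0\}$, and $\Delta_m$ is the unit simplex. The norm is Euclidean. Inequalities between vectors are componentwise. For a convex function $\psi$, the inclusion $p\in\partial_\epsilon\psi(u)$ means that $\psi(z)\ge\psi(u)+\inner p{z-u}-\epsilon$ for all $z$.

\begin{definition}[Merit function; \citealp{TFY24}]
For $x,z\in\dom F$, let
\[
\sigma(x,z)=\min_{i\in[m]}\bigl(F_i(x)-F_i(z)\bigr),\qquad \M(x)=\sup_{z\in\dom F}\sigma(x,z).
\]
\end{definition}
The function $\M$ is nonnegative and vanishes exactly at the weakly Pareto optimal points.

Throughout, $\{\eta_k\}$ is nonnegative, nonincreasing and summable, and
\[
H_k:=\sum_{l\ge k}\eta_l.
\]
Weighted summability is the same as $\sum_kH_k<\infty$. The first lemma compares $\rho_k$ with \eqref{eq:old}.

\begin{lemma}\label{lem:rho}
The sequence $\{\rho_k\}$ is nonincreasing and tends to zero, and
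\[
\frac1k+\sqrt{\eta_{k-1}}\le\rho_k\le\frac2k+\sqrt{\eta_{\lfloor k/2\rfloor}}\le\frac3k\Bigl(1+\sum_{l<k}(l+1)\eta_l\Bigr).
\]
\end{lemma}
\begin{proof}
Monotonicity and the first two inequalities follow from \eqref{eq:rho}, and they give $\rho_k\to0$. For the last inequality, put $j=\lfloor k/2\rfloor$ and combine $\sqrt{\eta_j}\le1/k+k\eta_j/4$ with $k^2\eta_j/8\le\sum_{l\le j}(l+1)\eta_l$.
\end{proof}

The upper bounds will be reduced to the following recursion.

\begin{lemma}\label{lem:rec}
Let $C>0$, $0<\bar s\le1$, $0\le\eta\le C$ and $j<k$. Suppose that $a_j,\ldots,a_k\in[0,\bar sC]$ and
\[
a_{l+1}\le(1-s)a_l+Cs^2+\eta\qquad\text{for all }s\in[0,\bar s],\ j\le l<k.
\]
Then $a_k\le4C/(k-j)+2\sqrt{C\eta}$.
\end{lemma}
\begin{proof}
Set $E=2\sqrt{C\eta}$ and $e_l=a_l-E$. The choice $s=a_l/(2C)$ gives
\[
e_{l+1}\le e_l-\frac{a_l^2-E^2}{4C}=e_l\Bigl(1-\frac{a_l+E}{4C}\Bigr).
\]
The last factor is positive because $a_l+E\le3C$. If $e_k\le0$, there is nothing to prove. Otherwise $e_j,\ldots,e_k$ are all positive and $e_{l+1}\le e_l(1-e_l/(4C))$. Thus $1/e_{l+1}\ge1/e_l+1/(4C)$, and summation gives $e_k\le4C/(k-j)$.
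\end{proof}

\section{Inexactness analysis}\label{sec:inexact}
We restate the approximate optimality condition and the stopping criterion of \citet{FTY}. Fix $x\in\dom F$, $\beta>0$, $\tau\in(0,1)$ and $\tau_0\in[0,1)$, and write $\psi_\lambda=\sum_i\lambda_i\psi_i$ for $\lambda\in\Delta_m$.

\begin{definition}[Inexact solution]\label{def:inexact}
Let $(u,w,\lambda,\epsilon)\in\R^n\times\R^n\times\Delta_m\times\R_+^2$, with $u$ and $v:=u-\beta w$ in $\dom h$. This tuple is an \emph{$\eta$-inexact solution} of \eqref{P} if
\begin{equation}\label{AOC}
\frac{x-v}\beta\in\partial_{\epsilon_1}\psi_\lambda(u),\qquad
\max_{i\in[m]}\psi_i(v)\le\psi_\lambda(v)+\epsilon_2,\tag{AOC}
\end{equation}
and the residual
\[
\xi:=\psi_\lambda(v)-\psi_\lambda(u)+\frac\tau{2\beta}\bigl(\norm{v-x}^2-\norm{u-x}^2\bigr)+\frac{\norm{u-v}^2}{2\beta}+2\epsilon_1+\epsilon_2
\]
satisfies
\begin{equation}\label{eq:stop}
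\xi\le\frac{(1-\tau)\tau_0}{2\beta}\norm{u-x}^2+\eta.
\end{equation}
For such a tuple we set $\Omega:=\psi_\lambda(v)+\frac\tau{2\beta}\norm{v-x}^2+\epsilon_1+\epsilon_2$.
\end{definition}

The next inequality is implicit in the proof of the fundamental inequality in \citet[Sect.~5]{FTY}.

\begin{lemma}\label{lem:key}
Every $\eta$-inexact solution satisfies, for all $z\in\dom F$,
\begin{equation}\label{eq:key}
\Omega\le-\sigma(x,z)+\frac1{2\beta}\bigl(\norm{z-x}^2-\norm{z-v}^2\bigr)+\eta.
\end{equation}
\end{lemma}
\begin{proof}
The inclusion in \eqref{AOC} yields
\begin{align*}
\psi_\lambda(u)-\epsilon_1&\le\psi_\lambda(z)+\frac1\beta\inner{x-v}{u-z}\\
&=\psi_\lambda(z)+\frac1{2\beta}\bigl(\norm{z-x}^2-\norm{z-v}^2+\norm{u-v}^2-\norm{u-x}^2\bigr).
\end{align*}
Insert this into the identity $\Omega=\xi+\psi_\lambda(u)-\epsilon_1+\frac\tau{2\beta}\norm{u-x}^2-\frac1{2\beta}\norm{u-v}^2$ and apply \eqref{eq:stop}. The resulting coefficient of $\norm{u-x}^2$ is $-(1-\tau)(1-\tau_0)/(2\beta)<0$. Finally, convexity of $f_i$ gives $\psi_i(z)\le F_i(z)-F_i(x)$, so $\psi_\lambda(z)\le-\sigma(x,z)$.
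\end{proof}

In our examples the proximal points are exact and only the weights are inexact. The criterion then takes a simple form.

\begin{lemma}\label{lem:weights}
Let $f=0$, $\beta=1$, $v\in\dom h$ and $\lambda\in\Delta_m$. Suppose that $x-v\in\partial h(v)+\sum_i\lambda_i\partial g_i(v)$ and that the \emph{weight error}
\[
e:=\max_{i\in[m]}\bigl(g_i(v)-g_i(x)\bigr)-\sum_{i=1}^m\lambda_i\bigl(g_i(v)-g_i(x)\bigr)
\]
is at most $\eta$. Then $(v,0,\lambda,(0,e))$ is an $\eta$-inexact solution, whatever $\tau$ and $\tau_0$ are.
\end{lemma}
\begin{proof}
Both relations in \eqref{AOC} hold with $u=v$, and $\xi=e$.
\end{proof}

\section{The inexact proximal gradient method}\label{sec:pg}
Algorithm~\ref{alg} is the method of \citet{FTY}. As in their convergence analysis, we study infinite sequences, so the exit test is omitted.

\begin{algorithm}[htbp]
\caption{Inexact proximal gradient method \citep{FTY}}\label{alg}
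\begin{algorithmic}
\REQUIRE $x^0\in\dom F$, $0<\beta_{\min}\le\beta_{\max}$, $\tau$, $\tau_0$ and $\{\eta_k\}$.
\FOR{$k=0,1,\ldots$}
\STATE Choose $\beta_k\in[\beta_{\min},\beta_{\max}]$ and an $\eta_k$-inexact solution at $(x^k,\beta_k)$. Let $v^k$ and $\Omega^k$ be as in Definition~\ref{def:inexact}.
\STATE Let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\ldots\}$ with $F(x^k+\gamma(v^k-x^k))\le F(x^k)+\gamma\Omega^k\one$.
\STATE Set $x^{k+1}=x^k+\gamma_k(v^k-x^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\textbf{Line search}}
For $\gamma\in(0,1]$, smoothness and convexity give
\[
F_i(x^k+\gamma(v^k-x^k))-F_i(x^k)\le\gamma\psi_i(v^k)+\tfrac12L\gamma^2\norm{v^k-x^k}^2.
\]
By \eqref{AOC}, the right side is at most $\gamma\Omega^k$ once $\gamma\le\tau/(\beta_kL)$. This recovers the bound
\[
\gamma_k\ge\gamma_{\min}:=\min\{1,\tau/(2\beta_{\max}L)\}
\]
of \citet{FTY}. If $f=0$, the quadratic term is absent, so $\gamma_k=1$ and $x^{k+1}=v^k$.

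Three properties of an iteration are controlled by the same quantity.

\begin{lemma}\label{lem:step}
Let $\delta_k:=\gamma_k(\eta_k-\Omega^k)$. For all $z\in\dom F$ and $s\in[0,\gamma_{\min}]$,
\begin{align}
F(x^{k+1})&\le F(x^k)+(\eta_k-\delta_k)\one,\label{eq:a}\\
\norm{x^{k+1}-z}^2&\le\norm{x^k-z}^2+2\beta_k\bigl(\delta_k-\gamma_k\sigma(x^k,z)\bigr),\label{eq:b}\\
\delta_k&\ge s\,\sigma(x^k,z)-\frac{s^2\norm{z-x^k}^2}{2\beta_{\min}\gamma_{\min}}.\label{eq:c}
\end{align}
In particular, $0\le\norm{x^{k+1}-x^k}^2\le2\beta_k\delta_k$.
\end{lemma}
\begin{proof}
The line search and $\gamma_k\Omega^k=\gamma_k\eta_k-\delta_k$ give \eqref{eq:a}. For \eqref{eq:b}, multiply \eqref{eq:key} by $2\beta_k\gamma_k$ and use $\norm{x^{k+1}-z}^2\le(1-\gamma_k)\norm{x^k-z}^2+\gamma_k\norm{v^k-z}^2$.

Next, put $t=s/\gamma_k\in[0,1]$ and $z_t=x^k+t(z-x^k)$. Convexity gives $\sigma(x^k,z_t)\ge t\sigma(x^k,z)$. Hence \eqref{eq:key} at $z_t$ yields
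\[
\eta_k-\Omega^k\ge t\sigma(x^k,z)-\frac{t^2}{2\beta_k}\norm{z-x^k}^2.
\]
Multiplication by $\gamma_k$ proves \eqref{eq:c}. The last assertion is \eqref{eq:b} with $z=x^k$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
We use the same boundedness assumption as \citet{FTY}.

\begin{assumption}\label{ass}
The set $\{x\in\dom F:F(x)\le F(x^0)\}$ is bounded.
\end{assumption}

A \emph{run} is any sequence generated by Algorithm~\ref{alg}, with the given tolerances, on an instance of \eqref{MOP} satisfying Assumption~\ref{ass}. The following facts are essentially those of \citet[Sect.~5]{FTY}.

\begin{lemma}\label{lem:basic}
Every run lies in the compact set $U_0:=\{x:F(x)\le F(x^0)+H_0\one\}$, and $F(x^k)$ has a finite limit $F^\infty$. All accumulation points belong to $U_\infty:=\{z:F(z)\le F^\infty\}\subseteq U_0$. The vectors $Y_k:=F(x^k)-F^\infty$ satisfy
\begin{equation}\label{eq:tail}
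Y_k\ge\Bigl(\sum_{l\ge k}\delta_l-H_k\Bigr)\one\ge-H_k\one.
\end{equation}
\end{lemma}
\begin{proof}
If a proper closed convex function has one nonempty bounded sublevel set, all its sublevel sets are bounded \citep[Corollary~8.7.1]{Rock}. Applied to $\max_i(F_i-F_i(x^0))$, this shows that $U_0$ is compact. By \eqref{eq:a}, $F(x^k)+H_k\one$ is nonincreasing. Thus $x^k\in U_0$, where each $F_i$ is bounded below, and $F^\infty$ exists. Lower semicontinuity places the accumulation points in $U_\infty$. Summing \eqref{eq:a} gives \eqref{eq:tail}.
\end{proof}

Our $U_\infty$ coincides with the set of reference points in \citet{FTY}. Let $D$ denote the diameter of $U_0$.

\subsection{Convergence rate}
The first part of the next theorem uses comparison with points on a segment, as in the scalar analyses of \citet{Nes} and \citet{DN}. The second part moves the comparison point close to the current iterate. It does not need convergence of the iterates, which can fail.

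\begin{theorem}\label{thm:rate}
Consider a run, and let $C>0$ satisfy $\gamma_{\min}C\ge\max\{D^2/(2\beta_{\min}),\M(x^0)+H_0\}$. Then, for all $k\ge1$,
\begin{equation}\label{eq:rate}
\M(x^k)\le\min_{0\le j<k}\Bigl\{\frac{4C}{k-j}+2\sqrt{C\eta_j}\Bigr\}\le\max\{4C,2\sqrt C\}\,\rho_k.
\end{equation}
Moreover, $\sigma(x^k,z)_+=o(\rho_k)$ for every $z\in U_\infty$.
\end{theorem}
\begin{proof}
The supremum defining $\M(x^l)$ can be restricted to points $z$ with $F(z)\le F(x^l)$. These points lie in $U_0$. Thus $\M(x^l)$ is finite, and \eqref{eq:c} gives $\delta_l\ge s\M(x^l)-Cs^2$ for $s\in[0,\gamma_{\min}]$. By \eqref{eq:a},
\begin{equation}\label{eq:Mstep}
\M(x^{l+1})\le\M(x^l)+\eta_l-\delta_l.
\end{equation}
In particular, $\M(x^l)\le\M(x^0)+H_0\le\gamma_{\min}C$. Also $\eta_l\le\eta_j\le C$ for $l\ge j$. Lemma~\ref{lem:rec} with $\bar s=\gamma_{\min}$ proves \eqref{eq:rate}.

Now fix $z\in U_\infty$ and $c>0$. Choose $\theta\in(0,1)$ with $\theta^2D^2<2\beta_{\min}\gamma_{\min}c$. Let $\bar x^k$ be the projection of $x^k$ onto $U_\infty$, and put $z^k=(1-\theta)\bar x^k+\theta z$. Lemma~\ref{lem:basic} gives $\norm{x^k-\bar x^k}\to0$, so $\norm{z^k-x^k}^2\le2\beta_{\min}\gamma_{\min}c$ for large $k$. By convexity,
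\[
F_i(x^k)-F_i(z^k)\ge F_i(x^k)-F_i^\infty+\theta\bigl(F_i^\infty-F_i(z)\bigr).
\]
If $F_i(z)=F_i^\infty$, the right side is at least $\sigma(x^k,z)$. Otherwise it has a positive limit, whereas $\sigma(x^k,z)\le\M(x^k)\to0$. Therefore $\sigma(x^k,z^k)\ge\sigma(x^k,z)$ for large $k$.

Set $a_k=\sigma(x^k,z)_+$. By \eqref{eq:a}, and by \eqref{eq:c} at $z^k$, there is $k_0\ge1$ such that, for $k\ge k_0$ and $s\in[0,\gamma_{\min}]$,
\[
a_{k+1}\le(1-s)a_k+cs^2+\eta_k,\qquad a_k\le\gamma_{\min}c,\qquad\eta_k\le c.
\]
Lemma~\ref{lem:rec} gives $a_k\le4c/(k-j)+2\sqrt{c\eta_j}$ for $k_0\le j<k$. When $k\ge2k_0$, replacing an index $j<k_0$ by $k_0$ at most doubles $1/(k-j)$ and does not increase $\eta_j$. Hence $\limsup_ka_k/\rho_k\le\max\{8c,2\sqrt c\}$. Letting $c\downarrow0$ finishes the proof.
\end{proof}

When $\eta_k=\mathcal O(k^{-2})$, the little-$o$ estimate is uniform in the reference point. The reason is that the vectors $kY_k$ are then bounded below, so a point improving on one iterate can be rescaled to improve on later ones.

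\begin{theorem}\label{thm:little}
If $\eta_k=\mathcal O(k^{-2})$, then every run satisfies $\M(x^k)=o(1/k)$.
\end{theorem}
\begin{proof}
Put $a_k=k\M(x^k)$. By Theorem~\ref{thm:rate} and Lemma~\ref{lem:rho}, some $A>0$ bounds $a_k$, $k(k+1)\eta_k$ and $kH_k$ for all $k$. Fix $\varepsilon>0$. We claim that $k^2\delta_k\ge3A$ for all sufficiently large $k$ with $a_k>\varepsilon$.

Suppose instead that $a_k>\varepsilon$ and $k^2\delta_k<3A$ on an infinite set $\mathcal K$. By \eqref{eq:tail}, we may assume that along $\mathcal K$ we have $x^k\to\bar x\in U_\infty$ and that $kY_k$ converges in $[-A,+\infty]^m$. Choose $j\in\mathcal K$ such that each coordinate of $jY_j$ with a finite limit is within $\varepsilon/4$ of that limit. Then
\[
jY_j\le kY_k+\tfrac\varepsilon2\one\qquad\text{for all large }k\in\mathcal K.
\]
Take $z$ with $\sigma(x^j,z)>\varepsilon/j$, and let $z^k=\bar x+(j/k)(z-\bar x)$. For large $k\in\mathcal K$, convexity gives
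\[
F(z^k)-F^\infty\le\frac jk\Bigl(Y_j-\frac\varepsilon j\one\Bigr)\le Y_k-\frac\varepsilon{2k}\one.
\]
Thus $\sigma(x^k,z^k)\ge\varepsilon/(2k)$, while $\norm{z^k-x^k}\to0$ along $\mathcal K$. Inequality \eqref{eq:c} with $s=8A/(\varepsilon k)$ gives $k^2\delta_k\ge4A-o(1)$. This contradiction proves the claim.

By \eqref{eq:Mstep}, $a_{k+1}\le a_k+2A/k-k\delta_k$. For large $k$, the sequence $a_k$ therefore drops by at least $A/k$ when $a_k>\varepsilon$, and rises by at most $2A/k$ otherwise. Since $\sum_k1/k=\infty$, it follows that $\limsup_ka_k\le\varepsilon$.
\end{proof}

\subsection{Convergence of the iterates}
For $\bar x\in U_\infty$, \eqref{eq:tail} gives $\sigma(x^k,\bar x)\ge-H_k$. The usual quasi-Fej\'er argument \citep{Comb}, applied to \eqref{eq:b}, thus works when $\sum_kH_k<\infty$. We show that only the sums over the following sets matter.

\begin{definition}[Admissible set]
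Let $d\ge1$. A set $B\subseteq\{2,3,\ldots\}$ is \emph{$d$-admissible} if there are labels $V_k\in\N^d$, $k\in B$, with entries at most $\log_2k$, such that
\[
V_j\not\le V_k\qquad\text{whenever }j,k\in B\text{ and }j^2\le k.
\]
The tolerances satisfy condition \eqref{S} if
\begin{equation}\label{S}
\Lambda_d:=\sup\Bigl\{\sum_{k\in B}H_k:\ B\text{ is $d$-admissible}\Bigr\}<\infty\qquad\text{for every }d\ge1.\tag{S}
\end{equation}
\end{definition}

The labels are a variant of the controlled bad sequences studied by \citet{FFSS}. By the lemma of \citet{Dickson}, every infinite sequence in $\N^d$ has a term that is componentwise at most some later term. Hence admissible sets are finite. Each integer interval
\[
Q_s:=\{k:2^{2^s}\le k<2^{2^{s+1}}\},\qquad s\in\N,
\]
is admissible, because it contains no pair with $j^2\le k$. The next result locates \eqref{S} among more familiar conditions. Here $\log^{(p)}$ is the $p$-fold iterated logarithm.

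\begin{proposition}\label{prop:S}
\begin{enumerate}
\item[(i)] Weighted summability implies \eqref{S}.
\item[(ii)] If $\limsup_kk^2\eta_k>0$, then $\Lambda_1=\infty$.
\item[(iii)] If $\eta_k\ge c/(k^2\log k\cdots\log^{(p)}k)$ for some $c>0$, $p\ge1$ and all large $k$, then $\Lambda_2=\infty$.
\item[(iv)] Some tolerance sequences satisfy \eqref{S} but not weighted summability.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from $\Lambda_d\le\sum_kH_k$.

(ii) Suppose that $k^2\eta_k\ge c>0$ for infinitely many $k\ge16$. For such $k$, each integer $l\in[k/4,k/2]$ has $H_l\ge c/(2k)$, so these $H_l$ sum to at least $c/16$. The interval contains no pair with $j^2\le l$. Take $p$ disjoint intervals of this kind beyond $2^p$, and label them $p,p-1,\ldots,1$ in order. This gives $\Lambda_1\ge pc/16$ for every $p$.

(iii) Given $s_0\ge1$, let $s_{j+1}=s_j+2^{s_j}$. For $0\le j<s_0$ and $s_j\le s<s_{j+1}$, give all elements of $Q_s$ the label $(s_0-j,\,s_{j+1}-s)$. These labels have entries at most $2^s$ and decrease strictly in lexicographic order. The union is therefore a $2$-admissible interval $[k',k'']$, where $k'=2^{2^{s_0}}$ and $k''$ exceeds a tower of twos of height $s_0$. Since $H_k\ge k\eta_{2k}$, the sum of $H_k$ over this interval is at least a constant multiple of $\log^{(p+1)}k''-\log^{(p+1)}k'$ for large $s_0$. This difference tends to infinity with $s_0$.

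(iv) We use a compactness argument in the spirit of \citet{Ptak}. Each label has finitely many possible values. A diagonal argument thus shows that the family $\mathcal A_d$ of $d$-admissible sets is closed in $\{0,1\}^{\N}$, hence compact. For $N\ge1$, let $\eta^N_k=N^{-2}$ for $k<N$ and $\eta_k^N=0$ otherwise. Its tails satisfy $H_k^N\le1/N$ and $\frac12\le\sum_kH_k^N\le1$.

The functions $B\mapsto\sum_{k\in B}H_k^N$ are continuous on $\mathcal A_d$ and bounded by $1$. They tend to zero pointwise, because each $B$ is finite. By dominated convergence they tend to zero weakly in $C(\mathcal A_d)$. By Mazur's lemma, some finite convex combination $\eta^{[d]}$ of the $\eta^N$ with $N\ge2^d$ has $\Lambda_d\le2^{-d}$. The sequence $\eta=\sum_{d\ge1}\eta^{[d]}$ is nonincreasing and summable, and it has $\sum_kH_k=\infty$. Since $\mathcal A_d\subseteq\mathcal A_{d+1}$, it also has $\Lambda_d\le(d-1)+\sum_{l\ge d}2^{-l}$.
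\end{proof}

\begin{theorem}\label{thm:conv}
If \eqref{S} holds, then every run converges to a weakly Pareto optimal point.
\end{theorem}
\begin{proof}
Let $\bar x$ be an accumulation point. For any $z\in\dom F$, Lemma~\ref{lem:basic} and Theorem~\ref{thm:rate} give $\sigma(\bar x,z)\le\lim_k\sigma(x^k,z)\le0$. So $\bar x$ is weakly Pareto optimal, and it suffices to show that $\norm{x^k-\bar x}$ converges.

By Proposition~\ref{prop:S}(ii), $\eta_k=\mathcal O(k^{-2})$. Hence $\hat H_k:=H_k+k^{-3/2}\le A/k$ for some $A$ and all $k\ge1$. Put $W_k=2\one+Y_k/\hat H_k$, so that $W_k\ge\one$ by \eqref{eq:tail}. Choose $k_0\ge2$ such that $W_k\le k^2\one$ and $Ak^{-1/4}\le1$ for $k\ge k_0$. For integers $r\ge1$, define $V_k^r=\lfloor2^r\ln W_k\rfloor\in\N^m$ componentwise, and
\[
B_r=\{k\ge k_0:\ V_j^r\not\le V_k^r\text{ for all }j\ge1\text{ with }j^2\le k\}.
\]
Let $B_0=\emptyset$.

We first bound the sum of $H_k$ over $B_r$. For $k\ge k_0$, the entries of $V_k^r$ are at most $2^{r+1}\log_2k$. Replace each entry by its quotient and its remainder on division by $2^{r+1}$. If two new labels are ordered componentwise, so are the old ones. Thus $B_r\cap[2^{2^{r+1}},\infty)$ is $2m$-admissible. The rest of $B_r$ lies in $Q_0\cup\cdots\cup Q_r$. Consequently,
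\begin{equation}\label{eq:Br}
\sum_{k\in B_r}H_k\le(r+2)\Lambda_{2m}.
\end{equation}

Next, let $r\ge0$, $k\ge k_0$ and $k\notin B_r$. We claim that some $z\in\dom F$ satisfies
\begin{equation}\label{eq:near}
\sigma(x^k,z)\ge-2^{1-r}\hat H_k,\qquad\norm{z-\bar x}\le ADk^{-1/4}.
\end{equation}
For $r=0$, take $z=\bar x$. For $r\ge1$, put $\varepsilon=2^{-r}$. There is $j\le\sqrt k$ with $V_j^r\le V_k^r$, and hence $W_j\le e^\varepsilon W_k$. Let $t=e^{-\varepsilon}\hat H_k/\hat H_j$, so that $t\le Aj^{3/2}/k\le Ak^{-1/4}\le1$. For $z=\bar x+t(x^j-\bar x)$, convexity gives
\[
F(z)-F^\infty\le tY_j=e^{-\varepsilon}\hat H_k(W_j-2\one)\le\hat H_k(W_k-2e^{-\varepsilon}\one)\le Y_k+2\varepsilon\hat H_k\one.
\]
This proves \eqref{eq:near}.

Replacing $z$ by $\bar x$ changes $\norm{x^{k+1}-z}^2-\norm{x^k-z}^2$ by $2\inner{x^{k+1}-x^k}{z-\bar x}$. Therefore \eqref{eq:b} and \eqref{eq:near} yield
\[
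\norm{x^{k+1}-\bar x}^2\le\norm{x^k-\bar x}^2+2^{2-r}\beta_{\max}\hat H_k+\zeta_k,
\]
where $\zeta_k=2\beta_{\max}\delta_k+2ADk^{-1/4}\norm{x^{k+1}-x^k}$. Apply this with the least $r\ge0$ for which $k\in B_{r+1}$, or let $r\to\infty$ if there is none. For every $k\ge k_0$ we obtain
\begin{equation}\label{eq:fejer}
\norm{x^{k+1}-\bar x}^2\le\norm{x^k-\bar x}^2+8\beta_{\max}\hat H_k\sum_{r:\,k\in B_r}2^{-r}+\zeta_k.
\end{equation}

The middle term is summable in $k$ by \eqref{eq:Br}. For $\zeta_k$, note that \eqref{eq:tail} and Theorem~\ref{thm:rate} give
\[
\sum_{l\ge k}\delta_l\le\sigma(x^k,\bar x)+H_k=\mathcal O(1/k).
\]
By Lemma~\ref{lem:step} and the Cauchy--Schwarz inequality, the sums $\sum_{2^i\le k<2^{i+1}}\norm{x^{k+1}-x^k}$ are bounded in $i$. Hence $\sum_k\zeta_k<\infty$. All errors in \eqref{eq:fejer} are summable, so $\norm{x^k-\bar x}$ converges.
\end{proof}

\section{Worst-case problems}\label{sec:examples}
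We now show that the results of Sect.~\ref{sec:conv} cannot be improved. Each example is a single finite-dimensional problem with $f=0$ and $\beta_k=1$. Thus $\gamma_k=1$, and a sequence is a run as soon as Assumption~\ref{ass} holds and each step satisfies Lemma~\ref{lem:weights}. The worst case is taken over all solutions accepted by the stopping criterion, as in \eqref{eq:old}. We make no claim about a particular inner solver.

\subsection{Slow convergence with two objectives}
The following lemma builds a convex function with a prescribed proximal path.

\begin{lemma}\label{lem:path}
Let $\{p^k\}\subset\R_+^2$ be summable. Suppose that it has infinitely many nonzero terms, and that these are strictly positive and componentwise nonincreasing. Put $x^k=\sum_{l\ge k}p^l$. There is a coercive Lipschitz convex function $G$ with $G\ge G(0)=0$ such that
\[
G(x^k)-G(x^{k+1})=\norm{p^k}^2\ \text{ for all }k,\qquad p^k\in\partial G(x^{k+1})\ \text{ if }p^k\ne0.
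\]
\end{lemma}
\begin{proof}
For $\nu=1,2$, let $\varphi_\nu$ be the continuous function on $\R_+$ that vanishes at $0$, has slope $p_\nu^k$ on $[x_\nu^{k+1},x_\nu^k]$ whenever $p^k\ne0$, and keeps its largest slope beyond $x_\nu^0$. Its slope is positive, bounded and nondecreasing. Take $G(x)=\varphi_1(|x_1|)+\varphi_2(|x_2|)$.
\end{proof}

In the main construction, the iterates rest for a long time at a minimizer of $g_1$. They then follow the proximal path of $g_2$, which leaves the set of minimizers of $g_1$ and later returns to it. A step of length $M$ has weight error of order $M^2$, so the iterates can move at a speed of order $\sqrt{\eta_k}$.

\begin{theorem}\label{thm:exact}
For a positive sequence $\{\alpha_k\}$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\rho_k=\mathcal O(\alpha_k)$.
\item[(ii)] Every run satisfies $\M(x^k)=\mathcal O(\alpha_k)$.
\item[(iii)] Every run satisfies $\sigma(x^k,z)_+=o(\alpha_k)$ for all $z\in U_\infty$.
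\item[(iv)] Every run with $m=n=2$ satisfies $\sigma(x^k,z)_+=\mathcal O(\alpha_k)$ for all $z\in U_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rate}, (i) implies (ii) and (iii), and each of these implies (iv). Suppose that (i) fails. We construct a run with $h=0$, $g_2$ coercive and $g\ge g(0)=0$, for which $\sigma(x^k,0)/\alpha_k$ is unbounded. Assumption~\ref{ass} then holds and $0\in U_\infty$, so (iv) fails.

\emph{Case 1: $\liminf_kk\alpha_k=0$.} Set $k_0=0$, and choose $k_j>2k_{j-1}$ with $k_j\alpha_{k_j}\le8^{-j}$ for $j\ge1$. Let $p^k=2^{-j}k_j^{-1}(1,1)$ for $2k_{j-1}\le k<2k_j$. Take $x^k$ and $g_1=g_2=G$ from Lemma~\ref{lem:path}. All weight errors vanish, and
\[
\sigma(x^{k_j},0)\ge\sum_{k_j\le k<2k_j}\norm{p^k}^2\ge4^{-j}/k_j\ge2^j\alpha_{k_j}.
\]

\emph{Case 2: $\liminf_kk\alpha_k>0$.} Along a subsequence, both $\rho_k/\alpha_k$ and $k\rho_k$ tend to infinity. We can therefore choose $k_1<k_2<\cdots$ with $\rho_{k_j}\ge32^j\alpha_{k_j}$ such that, for $N_j=\lceil2/\rho_{k_j}\rceil$, the integer intervals
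\[
T_j^+=[k_j-3N_j,\,k_j-N_j),\qquad T_j^-=[k_j-N_j,\,k_j+N_j)
\]
lie in $\N$ and are pairwise disjoint. Put $M_j=4^{-j}\rho_{k_j}$. By \eqref{eq:rho}, $\rho_{k_j}\le1/N_j+\sqrt{\eta_{k_j-N_j}}$. Hence
\begin{equation}\label{eq:budget}
4M_j^2\le\rho_{k_j}^2/4\le\eta_k\qquad\text{for }k\in T_j^+.
\end{equation}
Define
\[
p^k=\begin{cases}M_j(1,\,3\cdot4^{-j}),&k\in T_j^+,\\ M_j(1,\,4^{-j}),&k\in T_j^-,\\0,&\text{otherwise}.\end{cases}
\]
The nonzero terms are componentwise nonincreasing. They are summable because $N_jM_j\le(2+\rho_1)4^{-j}$. On $T_j^+\cup T_j^-$ we have $M_j^2\le\norm{p^k}^2\le2M_j^2$. Take $x^k$ and $g_2=G$ from Lemma~\ref{lem:path}.

To define $g_1$, consider the affine functions
\[
\ell_j(x)=2\rho_{k_j}\inner{(2\cdot4^{-j},-1)}{x-x^{k_j-3N_j}}.
\]
Their increments are $\ell_j(x^{k+1})-\ell_j(x^k)=2\rho_{k_j}(p_2^k-2\cdot4^{-j}p_1^k)$. This equals $2M_j^2$ on $T_j^+$ and $-2M_j^2$ on $T_j^-$. It is nonnegative before $T_j^+$ and nonpositive after $T_j^-$. Thus $\ell_j(x^k)$ vanishes at $k=k_j-3N_j$ and $k=k_j+N_j$, is positive between these indices, and is nonpositive elsewhere. Letting $k\to\infty$ gives $\ell_j(0)\le0$. Also $\norm{\nabla\ell_j}\le3\rho_1$. Hence
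\[
g_1:=\sup_{j\ge1}(\ell_j)_+
\]
is convex and Lipschitz continuous, with $g_1(0)=0$. We have $g_1(x^k)=\ell_j(x^k)$ for $k_j-3N_j\le k\le k_j+N_j$, and $g_1(x^k)=0$ outside these ranges.

We check Lemma~\ref{lem:weights} at each step. If $p^k=0$, then $x^k$ minimizes $g_1$, and $\lambda=(1,0)$ gives weight error $0$. Otherwise take $\lambda=(0,1)$. The required inclusion is $p^k\in\partial g_2(x^{k+1})$, and the weight error is
\[
\bigl(g_1(x^{k+1})-g_1(x^k)+\norm{p^k}^2\bigr)_+.
\]
This vanishes on $T_j^-$. On $T_j^+$ it is at most $4M_j^2\le\eta_k$ by \eqref{eq:budget}. So $\{x^k\}$ is a run.

At the index $k_j$, there remain $N_j$ steps of $T_j^-$, and each lowers both objectives by at least $M_j^2$. Therefore
\[
\sigma(x^{k_j},0)\ge N_jM_j^2\ge16^{-j}\rho_{k_j}\ge2^j\alpha_{k_j}.\qedhere
\]
\end{proof}

\begin{corollary}
The estimate $\sigma(x^k,z)_+=\mathcal O(1/k)$ holds for all runs and all $z\in U_\infty$ if and only if $\eta_k=\mathcal O(k^{-2})$. In that case every run satisfies $\M(x^k)=o(1/k)$.
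\end{corollary}
\begin{proof}
By Lemma~\ref{lem:rho}, $\rho_k=\mathcal O(1/k)$ exactly when $\eta_k=\mathcal O(k^{-2})$. Apply Theorems~\ref{thm:exact} and~\ref{thm:little}.
\end{proof}

\begin{remark}\label{rem:scalar}
The second objective is essential in this example. Let $m=1$, $\beta_k=\beta$ and $\gamma_k=1$. Then \eqref{eq:a} and \eqref{eq:b} give
\[
F(x^{l+1})-F(z)\le\frac1{2\beta}\bigl(\norm{x^l-z}^2-\norm{x^{l+1}-z}^2\bigr)+\eta_l.
\]
Following \citet{SZ}, let $S_N$ be the mean of $F(x^{k-N+1}),\ldots,F(x^k)$. Summing with $z=x^{k-N}$ gives $S_N\le S_{N+1}+\frac1{N(N+1)}\sum_{l=k-N}^{k-1}\eta_l$ for $N<k$. Summing with a minimizer $z=x^*$ bounds $S_k$. Together these yield
\[
F(x^k)-F(x^*)\le\frac{\norm{x^0-x^*}^2}{2\beta k}+\sum_{l<k}\frac{\eta_l}{k-l}.
\]
For $\eta_k=(k+1)^{-q}$ with $1<q<2$, this is $\mathcal O(1/k)$, whereas the exact order for two objectives is $k^{-q/2}$.
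\end{remark}

\subsection{Divergent iterates}
We finally prove the converse of Theorem~\ref{thm:conv}. The labels of an admissible set determine a sequence of parallel segments. One objective is given a small slope along each segment, and these slopes drive one coordinate back and forth.

\begin{theorem}\label{thm:div}
If \eqref{S} fails, then some run does not converge. If $\limsup_kk^2\eta_k>0$, six objectives suffice.
\end{theorem}
\begin{proof}
A run remains a run when the tolerances are increased. Replace $\eta_k$ by $\min\{\eta_k,(k+2)^{-2}\}$. Either only finitely many terms change, or Proposition~\ref{prop:S}(ii) applies to the new sequence. We may thus assume that $\eta_k\le(k+2)^{-2}$ and $\Lambda_d=\infty$ for some $d$, with $d=1$ under the second hypothesis. Then
\begin{equation}\label{eq:H}
0<H_k\le\frac1{k+1},\qquad H_k\le\int_0^\infty\min\{\eta_k,t^{-2}\}\,dt=2\sqrt{\eta_k}.
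\end{equation}
The sets $P_i=\{k:2^{-i-1}<H_k\le2^{-i}\}$, $i\in\N$, partition $\N$ into consecutive finite intervals, some possibly empty. We call $i$ the level of the indices in $P_i$. Put
\[
N=2d+1,\qquad K=N+1,\qquad R=\lceil4\log_2K\rceil,\qquad b_i=\frac{2^{-i}}{24K}.
\]

\emph{Step 1: choice of the segments.} Given $i_0\ge R^2$, we construct a finite set $I$ of levels $i\ge i_0$ with $P_i\neq\emptyset$, for which $\sum_{i\in I}b_i(|P_i|-1)$ is as large as we wish. We also construct vectors $y^i\in\R^N$, $i\in I$, such that
\begin{gather}
b_i\one\le y^i\le2^{i/2}b_i\one,\label{eq:y1}\\
b_i\le\frac{b_l}{4K}\quad\text{and}\quad y^i\le y^l\qquad(l<i),\label{eq:y2}\\
\max_{\nu\in[N]}\frac{b_iy_\nu^l}{y_\nu^i}\ge Kb_l\qquad(l<i).\label{eq:y3}
\end{gather}

Take a $d$-admissible set $B$ with labels $V_k$. Delete the indices with $H_k<k^{-2}$ or $H_k>2^{-i_0}$. This lowers $\sum_{k\in B}H_k$ by an amount bounded independently of $B$. For a remaining index $k$ of level $i$, put $s=\lfloor\log_2i\rfloor$. Since $k^{-2}\le H_k\le1/k$,
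\begin{equation}\label{eq:s}
2^{s-1}\le\log_2k\le2^{s+1}.
\end{equation}
Split the remaining indices into $3R$ classes according to $(i\bmod R,\,s\bmod3)$. Keep the class with the largest sum of $H_k$, and let $I$ be the set of its levels. Then $\sum_{i\in I}2^{-i}(|P_i|-1)$ is at least that sum minus $2$. It can be made arbitrarily large because $\Lambda_d=\infty$.

For each value of $s$ in the retained class, choose one index with that value and call its label $V^{(s)}$. For $i\in I$ with $s=\lfloor\log_2i\rfloor$, define
\[
E^i=\Bigl(\lfloor V^{(s)}/R\rfloor,\ V^{(s)}\bmod R,\ \frac{2^{s+1}-i}R\Bigr)\in\R_+^N,\qquad y_\nu^i=b_iK^{E_\nu^i}.
\]
The entries of $E^i$ are at most $2i/R$, which gives \eqref{eq:y1}.

Let $l<i$ belong to $I$. Then $i-l\ge R$ and $2^R\ge4K$, which gives the first part of \eqref{eq:y2}. If $l$ and $i$ have the same $s$, then $E^l\ge E^i$, and the last entries differ by at least $1$. This proves \eqref{eq:y2} and \eqref{eq:y3} in that case. Otherwise their values $s<s'$ differ by at least $3$. Then $i\ge2l$, so \eqref{eq:y1} gives $y^i\le b_l\one\le y^l$. By \eqref{eq:s}, the two chosen indices satisfy $k^2\le k'$, whence $V^{(s)}\not\le V^{(s')}$. Some entry of $E^l$ therefore exceeds the corresponding entry of $E^i$ by at least $1$, and \eqref{eq:y3} follows.

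\emph{Step 2: the problem.} For $j\ge1$, let $\kappa_j=2^{-j}/(3K)$ and $t_j=j\bmod2$. By Step~1, choose sets $I_1,I_2,\ldots$ with
\begin{equation}\label{eq:sweep}
\min I_{j+1}\ge2\max I_j,\qquad\sum_{i\in I_j}\frac{\kappa_jb_i}4(|P_i|-1)\ge1.
\end{equation}
The first condition makes \eqref{eq:y2} valid on all of $\mathcal I=\bigcup_jI_j$. Write $x=(a,b,y)\in\R\times\R\times\R^N$, and for $i\in I_j$ set
\[
\ell_i(x)=\kappa_j\Bigl(2Kb-b_i\sum_{\nu=1}^N\frac{y_\nu}{y_\nu^i}-b_i+\frac{b_i}2|a-t_j|\Bigr).
\]
These functions are convex and uniformly Lipschitz, and $\ell_i(0)\le0$. So $G=\sup_{i\in\mathcal I}\ell_i$ is finite, convex and Lipschitz. Let $h$ be the indicator function of the cube $[0,1]^{N+2}$, and let
\[
g(x)=(b,\,-b,\,y_1,\ldots,y_N,\,G(x)).
\]
There are $2d+4$ objectives, and Assumption~\ref{ass} holds. On the cube, $\ell_i\le2K\kappa_jb\le b$, and $\ell_i\to0$ as $i\to\infty$. Hence $0\le G\le b$ there.

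We claim that $G=\ell_l$ on the segment $\Sigma_l=[0,1]\times\{(b_l,y^l)\}$ for each $l\in\mathcal I$. Let $l\in I_j$. On $\Sigma_l$ we have $\ell_l\ge\kappa_j(2K-N-1)b_l=K\kappa_jb_l$. The other functions do not exceed this value on $\Sigma_l$:
\begin{itemize}
\item If $i<l$, then $2Kb_l\le b_i/2$ by \eqref{eq:y2}, so $\ell_i\le0$.
\item If $i>l$ and $i\in I_j$, then $\ell_i\le\kappa_j(2Kb_l-Kb_l)$ by \eqref{eq:y3}.
\item If $i\in I_{j'}$ with $j'>j$, then $\ell_i\le2K\kappa_{j'}b_l\le K\kappa_jb_l$.
\end{itemize}

\emph{Step 3: the run.} Start on the first segment with $a=0$. At every step, the weight not assigned below is shared equally by the objectives $b$ and $-b$, whose contributions cancel. We use $0\in\partial h$ throughout. Let $i\in I_j$, and let $i'$ be the next element of $\mathcal I$.

For $k\in P_i$ with $k<\max P_i$, stay on $\Sigma_i$ and move $a$ towards $t_j$ by $\zeta=\min\{|a-t_j|,\kappa_jb_i/4\}$. Give $G$ the weight $\theta=2\zeta/(\kappa_jb_i)\le\frac12$. Give $-b$ the weight $2K\kappa_j\theta$, and give each $y_\nu$ the weight $\kappa_j\theta b_i/y_\nu^i$. These weights sum to at most $\theta(1+3K\kappa_j)<1$. Since $G=\ell_i$ on $\Sigma_i$, the vector
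\[
\kappa_j\bigl(\pm b_i/2,\ 2K,\ -b_i/y_1^i,\ldots,-b_i/y_N^i\bigr),
\]
with the sign that $a-t_j$ has before the step, belongs to $\partial G(x^{k+1})$. The weighted sum of subgradients is then $(\pm\zeta,0,0)=x^k-x^{k+1}$. Only $G$ changes, and the weight error is $\zeta^2$. By \eqref{eq:H}, $\zeta^2\le(H_k/2)^2\le\eta_k$.

During $J_i=\{\max P_i\}\cup P_{i+1}$, keep $a$ fixed and move from $\Sigma_i$ to $\Sigma_{i'}$ along the straight line $x(t)$, $t\in[0,1]$. The interval $J_i$ ends before $P_{i'}$ begins, and
\[
\sum_{k\in J_i}\eta_k\ge2^{-i-1}-2^{-i-2}=2^{-i-2}.
\]
The function $G(x(t))$ is convex with values in $[0,b_i]$, so its total variation is at most $2b_i$. Let $\Theta(t)$ be $b_it$ plus its variation on $[0,t]$. Then $\Theta$ is continuous and strictly increasing, with $\Theta(1)\le3b_i$. Choose the steps so that the increments $\Delta_k$ of $\Theta$ are proportional to $\eta_k$. This gives
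\[
\Delta_k\le3b_i2^{i+2}\eta_k\le\eta_k/2.
\]
By \eqref{eq:y1} and \eqref{eq:y2}, the step $p=x^k-x^{k+1}$ is nonnegative and its entries sum to at most $1$. Use these entries as the weights of $b,y_1,\ldots,y_N$. The weighted sum of gradients is $p$, and no objective increases by more than $\Delta_k$. The increment of $t$ is at most $\min\{1,\Delta_k/b_i\}$, so
\[
\norm p^2\le(\Delta_k/b_i)\,K2^ib_i^2\le\Delta_k.
\]
The weight error is thus at most $\Delta_k+\norm p^2\le\eta_k$.

At all other indices, take $x^{k+1}=x^k$, with weight error $0$. By Lemma~\ref{lem:weights}, the sequence is a run. By \eqref{eq:sweep}, its first coordinate reaches $t_j$ during the levels of $I_j$, for every $j$. It therefore equals both $0$ and $1$ infinitely often.
\end{proof}

\begin{remark}
Neither construction depends on reaching an exact solution. Append a variable $c$, add $c^2/2$ to $h$, and let $c_k=2^{-k}$. The inclusions of Lemma~\ref{lem:weights} remain valid, and the weight errors are unchanged. Both conclusions persist, while no step is zero and no iterate is weakly Pareto optimal.
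\end{remark}

\section{Conclusion}\label{sec:end}
For the inexact proximal gradient method of \citet{FTY}, the worst-case order of convergence is $\rho_k$ for every nonincreasing summable tolerance sequence. The rate $\mathcal O(1/k)$ holds on all problems exactly when $\eta_k=\mathcal O(k^{-2})$, and the iterates converge on all problems exactly when \eqref{S} holds. Tolerances of order $k^{-2}$ separate the two properties: the merit function is $o(1/k)$, yet the iterates may diverge.

The number of objectives in Theorem~\ref{thm:div} depends on the tolerance sequence. We have not determined the exact condition for convergence of the iterates when $m\ge2$ is fixed.

\end{document}
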